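\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cov}{\operatorname{cov}(\mathcal{D})}

\title{A Short Proof of the Coverage Guarantee for\\ Semi-Supervised Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-supervised conformal prediction (SemiCP) calibrates a prediction set on $n$ labeled and $N$ unlabeled examples. The main theorem of Zhou et al.\ says that its calibration-conditional coverage lies within $\mathcal{O}(1/\sqrt{n+N})$ of the target, up to an explicit bias. Their argument passes through an auxiliary random score and a Beta law that need not hold for the pooled scores. We prove the theorem, with identical constants, by counting the scores below two fixed points and applying Hoeffding's inequality. The theorem concerns a fixed unlabeled score function. We show that the same two counts also handle a function fitted on the labeled examples, such as nearest neighbor matching (NNM), if the bias is defined conditionally on those examples and $\sqrt n/(n+N)$ is added to the radius. We also shorten the proof that NNM is consistent.
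\end{abstract}

\section{Introduction}

Conformal prediction turns the output of a classifier into a set of labels that contains the true one with a prescribed probability $1-\alpha$ \cite{vgs}. In its split form, the set is determined by an order statistic of the calibration scores. When few labels are available, this order statistic varies widely from one calibration set to another, and so does the coverage.

Zhou et al.\ \cite{zhou} proposed SemiCP, which adds estimated scores of unlabeled examples to the calibration pool. The rate announced in their abstract is their Theorem~2, a two-sided bound on coverage given the calibration set. Their proof constructs an auxiliary score by tossing a coin between the true and the estimated score. It then derives a Beta law from uniform order statistics and invokes a tail bound for that law. This treats the pool as an i.i.d.\ sample from a mixture, although the number of scores of each kind is fixed.

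In this work, we remove the auxiliary score, the Beta law and its tail bound. An order statistic is too small only if too many scores fall below a fixed point, and too large only if too few do. Hoeffding's inequality controls such counts whether or not the scores share a distribution. This counting device is classical \cite{vovk,xia}. Here it both shortens the proof and closes the gap in it.

The contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof of \cite[Theorem~2]{zhou} with unchanged constants (Theorem~\ref{thm:main}). It consists of identity~\eqref{eq:cancel}, Lemma~\ref{lem:hoeffding} and Appendix~\ref{app:main}, and uses none of our other results.
\item We extend the argument to score functions fitted on the labeled data (Theorem~\ref{thm:fitted}), and we obtain the consistency bound for NNM from a single identity (Theorem~\ref{thm:nnm}).
\item We mark the scope of these guarantees with two examples, and we correct the marginal bound \cite[Theorem~1]{zhou} by a term $\alpha/(n+N)$ (Section~\ref{sec:examples}).
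\end{itemize}

\section{Related work}

\paragraph{Conformal prediction.}
For i.i.d.\ scores, Vovk \cite[Proposition~2a]{vovk} bounds calibration-conditional coverage by applying Hoeffding's inequality to a count at a population quantile. Duchi \cite[Section~2]{duchi} revisits that argument and adds proofs based on the Dvoretzky--Kiefer--Wolfowitz inequality and on bounded differences. Our proof of Theorem~\ref{thm:main} is Vovk's argument applied to an average of two distribution functions. Bhattacharyya and Barber \cite{bb} study marginal coverage for calibration groups of fixed sizes, and Proposition~\ref{prop:marginal} below is a special case of their Theorem~4.1. We are not aware of a proof of the SemiCP theorem other than the one in \cite{zhou}.

\paragraph{Order statistics of heterogeneous samples.}
Order statistics of independent variables with different laws are an old subject \cite{sen}. The result closest to ours is that of Xia \cite[Theorem~2]{xia}, who uses the same counts and Hoeffding's inequality to compare such an order statistic with a quantile of the average distribution function. For continuous scores, Theorem~\ref{thm:main} could also be deduced from that result. We give the whole argument, and we claim no novelty for the underlying concentration bound.

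\paragraph{Unlabeled data and matching.}
Wang et al.\ \cite{wang} use unlabeled covariates to reweight the labeled scores, which lowers the limiting variance of coverage on the scale $n^{-1/2}$. NNM is related to nearest neighbor imputation \cite{chenshao}. Our proof of Theorem~\ref{thm:nnm} follows the standard practice of bounding matching bias by a Lipschitz constant times the distance to the match \cite{abadie}.

\section{Preliminaries}

We adopt the setting of \cite{zhou}. The calibration set $\D$ consists of a labeled sample $L=\{(x_i,y_i)\}_{i=1}^n$ and inputs $\tilde x_1,\dots,\tilde x_N$ whose labels are hidden. These $m=n+N$ examples and the test example are i.i.d. Given a fixed nonconformity score $S(x,y)$ and an unlabeled score function $\tilde S(x)$, the pooled scores are
\[
(Z_1,\dots,Z_m)=\bigl(S(x_1,y_1),\dots,S(x_n,y_n),\ \tilde S(\tilde x_1),\dots,\tilde S(\tilde x_N)\bigr).
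\]
Put $k=\lceil (m+1)(1-\alpha)\rceil$ and let $\hat\tau$ be the $k$th smallest pooled score, with $\hat\tau=+\infty$ if $k=m+1$. SemiCP outputs $\mathcal{C}(x)=\{y:S(x,y)\le\hat\tau\}$.

Let $F_S$ and $F_{\tilde S}$ be the cumulative distribution functions (CDFs) of $S(x,y)$ and $\tilde S(x)$, with value $1$ at $+\infty$. The calibration-conditional coverage and the bias term are
\[
\cov=\PP\bigl(y_{\rm test}\in\mathcal{C}(x_{\rm test})\mid\D\bigr)=F_S(\hat\tau),
\qquad
\epsilon_{n,N}=\frac Nm\bigl(F_S(\hat\tau)-F_{\tilde S}(\hat\tau)\bigr).
\]
Subtracting one from the other gives an identity that also underlies the proof in \cite{zhou}:
\begin{equation}\label{eq:cancel}
\cov-\epsilon_{n,N}=H(\hat\tau),
\qquad\text{where}\quad
H=\frac{nF_S+NF_{\tilde S}}{m}.
\end{equation}

\paragraph{The issue of pooling two distributions.}
If the $Z_i$ were i.i.d.\ with continuous CDF $H$, then $H(\hat\tau)$ would have a Beta law. In SemiCP this can fail (Section~\ref{sec:examples}). It remains true that the expected number of scores at or below $t$ is $mH(t)$. Together with independence, this is all that we need.

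\section{Method}

Section~\ref{sec:fixed} states the main theorem. Section~\ref{sec:fitted} turns to score functions that are built from the labeled sample.

\subsection{Coverage of semi-supervised conformal prediction}\label{sec:fixed}

As in \cite[Section~4.1]{zhou}, let $\tilde S$ be a fixed function of the input. The continuity hypothesis below is the standing no-ties assumption of \cite[Appendix~A]{zhou}.

\begin{theorem}[Theorem~2 of \cite{zhou}]\label{thm:main}
Suppose that $F_S$ and $F_{\tilde S}$ are continuous. Let $\alpha,\delta\in(0,1)$ and $r=\sqrt{\log(2/\delta)/(2(n+N))}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
1-\alpha+\epsilon_{n,N}-r\ \le\ \cov\ \le\ 1-\alpha+\epsilon_{n,N}+\frac1{n+N+1}+r.
\end{equation}
Moreover, each inequality fails with probability at most $\delta/2$, and for the left one this holds without continuity.
\end{theorem}

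The proof is in Appendix~\ref{app:main}. The right inequality does require a condition on ties, since identically zero scores give coverage $1$ and bias $0$. Integrating the failure probability $2e^{-2mr^2}$ over $r>0$ yields the rate for the average coverage gap:
\[
\EE\bigl|\cov-(1-\alpha)\bigr|\ \le\ \EE|\epsilon_{n,N}|+\frac1{m+1}+\sqrt{\frac{\pi}{2m}}.
\]

\subsection{Nonconformity scores fitted on labeled data}\label{sec:fitted}

Let $\hat y(x)$ be the label predicted by a fixed classifier, and call $p(x)=S(x,\hat y(x))$ the pseudo score. The NNM score of \cite{zhou} is
\[
\tilde S_{\rm nnm}(x;L)=p(x)+S(x_j,y_j)-p(x_j),
\]
where $j$ is the smallest index minimizing $|p(x)-p(x_j)|$. This function depends on $L$, so the pooled scores are dependent. Inequality~\eqref{eq:main} can then be false if $F_{\tilde S}$ is taken to be the unconditional CDF (Section~\ref{sec:examples}). Conditioning on $L$ gives a valid statement.

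\begin{theorem}[Fitted scores]\label{thm:fitted}
Let $\tilde S(x;L)$ be any measurable function, and set $F^L_{\tilde S}(t)=\PP(\tilde S(\tilde x_1;L)\le t\mid L)$. Suppose that $F_S$ and, almost surely, $F^L_{\tilde S}$ are continuous. Define $\epsilon_{n,N}$ with $F^L_{\tilde S}$ in place of $F_{\tilde S}$. Then \eqref{eq:main}, with $r$ replaced by $r+\sqrt n/m$, holds with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:fitted}. NNM adds one of at most $n$ constants to $p(x)$, so $F^L_{\tilde S}$ is continuous whenever the pseudo score has a continuous CDF. For $n=20$, $N=4000$ and $\delta=0.05$, the added term is about $0.001$, whereas $r$ is about $0.021$.

\paragraph{Consistency of NNM.}
Let $F_{\rm nnm}$ be the unconditional CDF of $\tilde S_{\rm nnm}(\tilde x_1;L)$. For $\eta>0$, let $e_-$ and $e_+$ be the infimum and supremum of $\PP(|p(x_1)-v|\le\eta)$ as $v$ runs over the range of the pseudo score.

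\begin{theorem}[Theorem~3 of \cite{zhou}]\label{thm:nnm}
Under Assumption~\ref{asp}, with its constants $B,M,\ell,c$ and with $C=B+M\ell$,
\begin{equation}\label{eq:nnm}
\sup_t|F_{\rm nnm}(t)-F_S(t)|\ \le\ C\eta\bigl(1-(1-e_+)^n\bigr)+(1-e_-)^n .
\end{equation}
Moreover, the left side is at most $C/(c(n+1))$.
\end{theorem}

Appendix~\ref{app:nnm} contains the assumption, the proof, and the translation into the constants of \cite{zhou}. Since $F_{\rm nnm}=\EE F^L_{\tilde S}$, this theorem controls only the mean of the random CDF in Theorem~\ref{thm:fitted}. By itself it does not bound the bias term there.

\section{Examples}\label{sec:examples}

In both examples $x$ is uniform on $[0,1]$, the label $y\in\{1,2\}$ is independent of $x$, and $S(x,y)=x+y-1$. The classifier always predicts $1$, so $p(x)=x$. We take $\alpha=0.1$.

\paragraph{The Beta law can fail for pooled scores.}
Let $y\equiv2$, $\tilde S=p$, $n=1$ and $N=18$. Then $k=18$, and $\hat\tau$ is the largest of $18$ uniform variables on $[0,1]$. Hence $H(\hat\tau)=\frac{18}{19}\hat\tau$ never exceeds $\frac{18}{19}$, so its law is not $\mathrm{Beta}(18,2)$.

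The coverage here is $0$, while $1-\alpha+\EE\epsilon_{n,N}=0.9-(18/19)^2>0$. Thus the marginal lower bound $1-\alpha+\epsilon_{n,N}$ of \cite[Theorem~1]{zhou} fails, whether the random term $\epsilon_{n,N}$ is read in expectation or almost surely. A small correction is enough, as we prove in Appendix~\ref{app:marginal}.

\begin{proposition}[Special case of Theorem~4.1 of \cite{bb}]\label{prop:marginal}
For every fixed $\tilde S$,
\[
\PP\bigl(y_{\rm test}\in\mathcal{C}(x_{\rm test})\bigr)\ge1-\alpha+\EE\epsilon_{n,N}-\alpha/m .
\]
\end{proposition}

\paragraph{The unconditional CDF cannot be used for NNM.}
Let $y$ be uniform on $\{1,2\}$. The NNM score of $\tilde x$ is $\tilde x+y_j-1$, where $j$ depends on the inputs alone. It is therefore uniform on $[0,2]$, like the true score, and the bias computed from $F_{\rm nnm}$ vanishes. With probability $2^{-n}$, however, all observed labels equal $1$. On that event $\hat\tau\le1$ and $\cov\le\frac12$, provided $k\le m$. For $\delta<2^{-n}$ and all large $N$, this violates \eqref{eq:main}. For instance, with $n=1$, $N=99$ and $\delta=0.1$, the lower bound exceeds $0.77$ and fails with probability at least $\frac12$.

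\section{Conclusion}

The calibration-conditional guarantee for SemiCP follows, with its original constants, from two applications of Hoeffding's inequality. Because the argument never uses the exact law of the threshold, it also adapts to score functions fitted on the labeled sample.

\paragraph{Limitations.}
All results assume i.i.d.\ examples. We do not know whether the term $\sqrt n/m$ in Theorem~\ref{thm:fitted} is necessary. The bias in that theorem depends on the labeled sample and need not vanish as $N$ grows with $n$ fixed.

\appendix

\section{Notation and Lemma}

Write $K(t)=\#\{i:Z_i\le t\}$ and $K(t-)=\#\{i:Z_i<t\}$, and let $H(t-)$ be the left limit of $H$ at $t$. We include the standard proof of the one inequality that Theorem~\ref{thm:main} requires.

\begin{lemma}[Hoeffding \cite{hoeffding}]\label{lem:hoeffding}
\textup{(i)} If $X$ takes values in an interval of length one, then $\EE e^{\lambda(X-\EE X)}\le e^{\lambda^2/8}$ for all $\lambda\in\mathbb{R}$.

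\textup{(ii)} If $T$ is a sum of $m$ independent indicators and $r>0$, then each of the events $T\ge\EE T+mr$ and $T\le\EE T-mr$ has probability at most $e^{-2mr^2}$.
\end{lemma}

\begin{proof}
The function $\psi(\lambda)=\log\EE e^{\lambda(X-\EE X)}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $X$ under the law reweighted by $e^{\lambda X}$. This is at most $\frac14$, because $X$ lies within $\frac12$ of a constant, and (i) follows. By (i), independence and Markov's inequality, each probability in (ii) is at most $e^{m\lambda^2/8-\lambda mr}$ for $\lambda>0$. Take $\lambda=4r$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $a=1-\alpha$ and $b=a+\frac1{m+1}$. By \eqref{eq:cancel}, the two failure events are $H(\hat\tau)<a-r$ and $H(\hat\tau)>b+r$.

The first event is empty unless $a-r>0$. In that case, let $t$ be the least number with $H(t)\ge a-r$, so that $H(t-)\le a-r$. The event forces $\hat\tau<t$, and hence
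\begin{equation}\label{eq:low}
K(t-)\ \ge\ k\ \ge\ ma\ \ge\ mH(t-)+mr .
\end{equation}

The second event is empty unless $b+r<1$. In that case, continuity gives a least number $u$ with $H(u)=b+r$. The event forces $\hat\tau>u$, and hence
\begin{equation}\label{eq:up}
K(u)\ \le\ k-1\ <\ (m+1)a\ =\ mb+b-1\ <\ mb\ =\ mH(u)-mr .
\end{equation}

The points $t$ and $u$ are not random. Thus $K(t-)$ and $K(u)$ are sums of $m$ independent indicators, with means $mH(t-)$ and $mH(u)$. By Lemma~\ref{lem:hoeffding}(ii), each of \eqref{eq:low} and \eqref{eq:up} has probability at most $e^{-2mr^2}=\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fitted}}\label{app:fitted}

\begin{proof}
Define $H$ with $F^L_{\tilde S}$ in place of $F_{\tilde S}$. Identity~\eqref{eq:cancel} is unchanged, and a failure again implies \eqref{eq:low} or \eqref{eq:up}, now with $mr+\sqrt n$ in place of $mr$. The points $t$ and $u$ are quantiles of $H$, hence measurable functions of $L$.

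Split $K(t-)-mH(t-)$, or $K(u)-mH(u)$, into its labeled and unlabeled parts. Given $L$, the unlabeled part $W$ is a centered sum of $N$ independent indicators. The labeled part is bounded in absolute value by
\[
V=\sup_z\bigl|\#\{i\le n:Z_i\le z\}-nF_S(z)\bigr| .
\]
It therefore suffices to show that $\PP(V\pm W\ge\sqrt n+mr)\le e^{-2mr^2}$ for each sign.

The Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{massart} states that $\PP(V>z)\le2e^{-2z^2/n}$ for all $z>0$. Consequently $\EE V^2\le\int_0^\infty2e^{-2w/n}\,dw=n$, and $\EE V\le\sqrt n$.

Next we use the bounded differences argument \cite{mcdiarmid}. Changing one labeled score changes $V$ by at most one. By independence, once $Z_1,\dots,Z_{i-1}$ are fixed, $\EE[V\mid Z_1,\dots,Z_i]$ lies in an interval of length one. Applying Lemma~\ref{lem:hoeffding}(i) conditionally for $i=n,\dots,1$ gives $\EE e^{\lambda(V-\EE V)}\le e^{n\lambda^2/8}$. The same lemma gives $\EE[e^{\pm\lambda W}\mid L]\le e^{N\lambda^2/8}$. Since $V$ is a function of $L$,
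\[
\EE e^{\lambda(V-\sqrt n\pm W)}\le e^{m\lambda^2/8}\qquad(\lambda>0).
\]
Markov's inequality with $\lambda=4r$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nnm}}\label{app:nnm}

The following condition is implied by \cite[Assumption~1]{zhou}. Their Assumption~2 need not be imposed.

\begin{assumption}\label{asp}
The pseudo score ranges over a compact interval $I$, on which its density is at least $c>0$. The true score lies in a compact interval $J$ of length $\ell$. There are $B,M>0$ such that its conditional density given pseudo score $v$ satisfies $f(z\mid v)\le B$ and $|f(z\mid v)-f(z\mid v')|\le M|v-v'|$ for all $z\in J$ and $v,v'\in I$.
\end{assumption}

\begin{proof}
The CDF $\Phi(z\mid v)$ of $f(\cdot\mid v)$ is $B$-Lipschitz in $z\in\mathbb{R}$ and $M\ell$-Lipschitz in $v\in I$. Write $p_0=p(\tilde x_1)$ and $p_i=p(x_i)$, let $j$ be the matched index, and put $R=|p_j-p_0|$. The pseudo scores determine $j$. Given all of them, $S(x_j,y_j)$ therefore has CDF $\Phi(\cdot\mid p_j)$, and so
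\[
|F_{\rm nnm}(t)-F_S(t)|
=\bigl|\EE\bigl[\Phi(t+p_j-p_0\mid p_j)-\Phi(t\mid p_0)\bigr]\bigr|
\le\EE\min(1,CR).
\]
The right side is at most $C\eta\,\PP(R\le\eta)+\PP(R>\eta)$. This proves \eqref{eq:nnm}, because
\[
\PP(R>\eta\mid p_0=v)=\bigl(1-\PP(|p_1-v|\le\eta)\bigr)^n
\]
lies between $(1-e_+)^n$ and $(1-e_-)^n$. Finally, $e_-\ge\min(1,c\eta)$, so $\EE R\le\int_0^{1/c}(1-c\eta)^n\,d\eta=1/(c(n+1))$. This gives the second bound.
\end{proof}

Zhou et al.\ state their bound as $A\bigl[2M\eta(1-(1-E)^n)+B(1-\epsilon)^n\bigr]$ for some $A>0$ and $\epsilon,E\in(0,1)$, writing $\delta$ for our $\eta$. To recover it from \eqref{eq:nnm}, take $A=C/M$, $\epsilon=e_-$ and $E=e_+$, and note that $AB\ge\ell B\ge1$. If $e_-$ or $e_+$ equals $1$, use $\frac12$ in its place. The bound still holds because $2(1-2^{-n})\ge1$.

\subsection{Proof of Proposition~\ref{prop:marginal}}\label{app:marginal}

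\begin{proof}
We use the replacement argument of \cite{bb}. Let $\sigma$ be the $(k-1)$th smallest pooled score, with $\sigma=-\infty$ if $k=1$. Let $\hat\tau_i$ be the threshold obtained after replacing $Z_i$ by an independent copy. Then $\hat\tau_i$ has the law of $\hat\tau$, is independent of $Z_i$, and is at least $\sigma$. Therefore
\[
m\,\EE H(\hat\tau)=\sum_{i=1}^m\PP(Z_i\le\hat\tau_i)\ \ge\ \EE K(\sigma)\ \ge\ k-1\ \ge\ m(1-\alpha)-\alpha .
\]
Taking expectations in \eqref{eq:cancel} gives the claim.
\end{proof}

\end{document}
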